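# Renting Cloud Machines for Jobs of Unknown Size: Tight Trade-offs between Slack and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with deadlines arrive online and have to be processed without preemption on identical rented machines, each of which needs a setup time $s$. Every job has size at least $1$ and slack at least $\beta$. Mäcker, Malatyali, Meyer auf der Heide and Riechers showed that $\beta=2s$ allows a constant competitive ratio for the rental cost if sizes are known. We ask what slack is worth if the size of a job is revealed only by its completion. In line with their standing assumption, we compare against the optimal cost plus the last release time.

We determine the optimal deterministic ratio exactly for all $\beta\ge s\ge2$. For $\beta=(k+\varepsilon)s$ with a fixed integer $k\ge 2$ and a fixed $\varepsilon\in(0,1]$, it is $\Theta(s^{1/k})$. For the same slack, the optimal randomized ratio against an oblivious adversary is $\Theta\big(\sqrt{\log^{(k-2)}s}\big)$, where $\log^{(i)}$ is the $i$-fold logarithm. All deadlines are met with certainty. The slack needed for a constant ratio is $\Theta(s\log s)$ without randomization and $\Theta(s\log^*s)$ with it.

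## 1 Introduction

A cloud customer can rent any number of machines, but has to wait for each of them to boot. This can take minutes [9], while many jobs run for seconds. A scheduler that has to keep deadlines must therefore order machines well before it needs them. Mäcker et al. [8] identified the slack of the jobs, compared with the setup time, as the quantity that governs the cost of doing so. In their model, the order of the competitive ratio stops depending on the setup time once the slack exceeds it by a constant fraction.

Their scheduler knows how long each job will run. Without this knowledge, slack has a second use. The scheduler can boot a few machines, watch how fast the backlog shrinks, and then order more. Every such correction takes a full setup time, so the slack limits how often the scheduler can react to what it has learned. This raises the question of what a second, third or fourth setup time of slack is worth. We answer it for deterministic and for randomized algorithms, and the two answers are very different.

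### 1.1 Problem Description

We use the model of [8] and hide the job sizes. We work with one machine type and add the second type in Section 5.

**Machine Environment.** A machine can be opened at any time $t\ge0$ and is *ready* at time $t+s$, where $s\ge2$. From then on it can process one job at a time, or be closed. It costs one unit per unit of time from opening to closing.

**Job Characteristics.** A job $j$ has a release time $r_j\ge0$, a deadline $d_j$ and a size $p_j\ge1$. Thus $s$ is the setup time in units of the smallest possible job. The job must run without interruption on one machine within $[r_j,d_j]$. An instance has *slack* $\beta$ if $d_j-r_j-p_j\ge\beta$ for all $j$.

The algorithm knows $s$ and $\beta$. It learns of $j$ and $d_j$ at time $r_j$, and it learns $p_j$ only when $j$ completes. We assume $\beta\ge s$, since otherwise a job released at time $0$ may be impossible to schedule.

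**Objective Function.** The total rental cost is to be minimized. An algorithm has to be *feasible*, that is, to meet all deadlines on every instance with slack $\beta$. A randomized algorithm has to do so with probability one. Starting every job by time $r_j+\beta$ suffices for this.

**Quality Measure.** Let $\mathrm{OPT}$ be the optimal offline cost, $P=\sum_jp_j$ and $r_{\max}=\max_jr_j$. Note that $\mathrm{OPT}\ge P+s$. An algorithm is *$\rho$-competitive* if
$$\mathbb E[\mathrm{cost}]\le\rho\,(\mathrm{OPT}+r_{\max})$$
on every instance with slack $\beta$. The instance is fixed before any random choice is made. We write $\rho_{\rm det}(s,\beta)$ and $\rho_{\rm rand}(s,\beta)$ for the infimum of $\rho$ over deterministic and randomized algorithms, respectively.

Under the assumption $\mathrm{OPT}=\Omega(r_{\max})$ made throughout [8], this is the usual competitive ratio up to a constant factor. Some such assumption is necessary. If $n$ unit jobs with a distant common deadline are released far apart, an online algorithm must start each within time $\beta$, because it might be long. It then pays at least $(s+1)n$, while $\mathrm{OPT}=s+n$. The hard instances in Section 2 all have $r_{\max}=0$.

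### 1.2 Related Work

Mäcker et al. [8] consider known sizes and two machine types with price ratio $c$. For $\beta=(1+\varepsilon)s$ and $1/s\le\varepsilon\le1$, they give an $O(c/\varepsilon+1/\varepsilon^3)$-competitive algorithm and a lower bound of $\Omega(c/\varepsilon)$. Renting for fixed durations with known sizes was studied by Saha [13]. Versions with an activation delay and unit jobs are treated in [3, 14].

The closest work on unknown sizes is by Azar et al. [2]. They trade the rental cost against the maximum delay on machines with a setup time, for known as well as unknown sizes. As we recall their result, unknown sizes increase the delay by a factor logarithmic in the spread of the sizes. (We did not have the full text at hand, and no proof below depends on it.) We therefore do not claim the order $s\log s$ for deterministic algorithms, or the idea of growing the pool geometrically, as new. Our contributions are the exact deterministic ratio for every slack and the randomized trade-off.

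Competitive analysis with unknown sizes was developed by Motwani et al. [11]. In server renting, where jobs start on arrival and share servers, unknown durations force a ratio linear in their spread [5], even with randomization [7]. Kawase et al. [6] combine unknown sizes with batch setups, but minimize the makespan on a fixed set of machines.

Iterated logarithms are known from other problems with few rounds of adaptivity, in parallel computing [10], communication complexity [12] and best-arm identification [1]. From this line of work we borrow the idea of spending exponentially more in a round that is exponentially unlikely to be reached.

### 1.3 Our Results

For $x\ge1$, let $\log^{(0)}x=x$ and $\log^{(i+1)}x=\max\{1,\ln\log^{(i)}x\}$. Let $\log^*x$ be the least $i$ with $\log^{(i)}x=1$. For fixed $k$, fixed $\varepsilon\in(0,1]$ and $s\to\infty$, the optimal ratios are as follows.

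| Slack $\beta$ | Deterministic | Randomized |
|---|---|---|
| $(1+\varepsilon)s$ | $s+1$ | $s+1$ |
| $(2+\varepsilon)s$ | $\Theta(s^{1/2})$ | $\Theta(s^{1/2})$ |
| $(3+\varepsilon)s$ | $\Theta(s^{1/3})$ | $\Theta(\sqrt{\log s})$ |
| $(4+\varepsilon)s$ | $\Theta(s^{1/4})$ | $\Theta(\sqrt{\log\log s})$ |
| $(k+\varepsilon)s$, $k\ge2$ | $\Theta(s^{1/k})$ | $\Theta\big(\sqrt{\log^{(k-2)}s}\big)$ |

The deterministic column follows from an exact result. For every $\beta\ge s$, the optimal ratio is $1+s\lambda^*$, where $\lambda^*$ is the positive root of an explicit polynomial (Theorem 3.3). The randomized column is Proposition 2.2 and Theorem 4.3.

A fixed ratio $\rho>1$ requires slack $(1+o(1))\,s\ln s/W(\rho-1)$ deterministically, where $W$ is the Lambert function (Corollary 3.4). With randomization, slack $O(s\log^*s)$ gives ratio $3$, and every constant ratio requires slack $\Omega(s\log^*s)$ (Corollary 4.4).

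The deterministic lower bound tolerates any additive constant. The randomized one does not: slack $(3+\varepsilon)s$ already allows the factor $O(1/\varepsilon)$ if an additive $O((s+r_{\max}/\varepsilon)\log s)$ is granted (Corollary 4.4).

For two machine types with equal setup times, where each job names a type on which it is fastest, the entries of the table are multiplied by $\Theta(c)$ (Proposition 5.1).

## 2 Preliminaries

We first prove the lower bounds. They rest on the fact that a job which has not completed may still turn out to be as long as its deadline permits.

A *burst* consists of $n$ jobs with release time $0$, common deadline $D=2(n+1)\beta$ and sizes in $[1,2\beta]$. All these jobs fit on one machine, so $\mathrm{OPT}=s+P$. To *raise* a job means to change its size to $D-\beta$. A burst has slack $\beta$, also after some of its jobs are raised.

**Lemma 2.1.** *Suppose a deterministic algorithm meets all deadlines on a burst and on every instance obtained from it by raising jobs. Then on the burst*

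1. *every job is started by time $\beta$, and*
2. *the number of machines opened by time $\beta-s$ is at least the number of jobs unfinished at that time.*

*Proof.* Raising a job does not affect its starting time, and a raised job must start by time $\beta$. This proves the first claim.

For the second, raise all jobs that are unfinished at time $\beta-s$. The run does not change up to and including that time. The raised jobs start by time $\beta$ and complete after it. Hence they occupy distinct machines, all opened by time $\beta-s$. ∎

Only finitely many instances are involved. For a feasible randomized algorithm, the lemma therefore applies to almost every outcome of its random bits. We call such an outcome a *seed*.

Throughout, let
$$h=s+1 .$$
This is the least time between opening a machine and learning anything from it.

**Proposition 2.2.** *If $s\le\beta<2s+1$, then $\rho_{\rm det}(s,\beta)=\rho_{\rm rand}(s,\beta)=s+1$.*

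*Proof.* Opening a machine for each job at its release costs $\sum_j(s+p_j)\le(s+1)P$. Conversely, no job completes by time $\beta-s<h$. By Lemma 2.1, a burst of $n$ unit jobs costs at least $(s+1)n$ almost surely, while $\mathrm{OPT}=s+n$. ∎

### 2.1 Deterministic Algorithms

For $\lambda>0$ and $t\ge0$, define
$$G_\lambda(t)=\sum_{i=0}^{\lfloor t/h\rfloor}\frac{\lambda^{i+1}(t-ih)^i}{i!},$$
with $0^0=1$. Writing $x^+=\max\{x,0\}$, termwise integration shows that $G_\lambda$ solves the delay equation
$$G_\lambda(t)=\lambda\Big(1+\int_0^{(t-h)^+}G_\lambda(u)\,du\Big).\tag{1}$$
The value $G_\lambda(\beta-s)$ is a polynomial in $\lambda$ with non-negative coefficients, no constant term and linear term $\lambda$. Hence there is a unique $\lambda^*=\lambda^*(s,\beta)\in(0,1]$ with
$$G_{\lambda^*}(\beta-s)=1.\tag{2}$$

**Lemma 2.3.** *Let $x\ge0$, and let $M$ be non-decreasing on $[0,T]$ with*
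$$M(t)\le\lambda\Big(x+\int_0^{(t-h)^+}M(u)\,du\Big)\qquad\text{for all }t\in[0,T].$$
*Then $M(t)\le xG_\lambda(t)$ on $[0,T]$. The same holds with both inequalities reversed.*

*Proof.* For $t\le h$, this is the hypothesis. If the claim holds up to time $ih$, inserting it into the integral and using (1) gives the claim up to time $(i+1)h$. ∎

**Lemma 2.4.** *If a feasible deterministic algorithm has cost at most $\rho\,\mathrm{OPT}+a$ on all bursts, for a constant $a\ge0$ that may depend on $s$ and $\beta$, then $\rho\ge1+s\lambda^*$.*

*Proof.* It suffices to treat $\rho=1+s\lambda$ with $\lambda>0$. Run the algorithm on the burst of $n$ jobs of size $\beta$. Let $M(t)$ be the number of machines opened by time $t$, and let $e_j(t)$ be the time for which job $j$ has run by then. No job completes by time $\beta$, so Lemma 2.1 gives $M(\beta-s)\ge n$.

Fix $t\in[0,\beta-s]$ and $\delta\in(0,1]$. Consider the burst with sizes $p_j=\max\{1,e_j(t)\}+\delta$. On it, the algorithm behaves in the same way up to and including time $t$.

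By time $t$, a machine opened at time $u$ has started at most one job $j$, and this job satisfies $(e_j(t)-1)^+\le(t-u-h)^+$. The sum of $(t-u-h)^+$ over all machines equals $\int_0^{(t-h)^+}M$. Hence
$$P\le n+n\delta+\int_0^{(t-h)^+}M(u)\,du .$$
The cost is at least $sM(t)+P$ and at most $\rho(s+P)+a$. Thus $M(t)\le\lambda(P+a')$, where $a'=(\rho s+a)/(s\lambda)$.

Letting $\delta\to0$, we can apply Lemma 2.3 with $x=n+a'$. It yields
$$n\le M(\beta-s)\le(n+a')\,G_\lambda(\beta-s).$$
As $n\to\infty$, we obtain $G_\lambda(\beta-s)\ge1$, that is, $\lambda\ge\lambda^*$. ∎

### 2.2 Randomized Algorithms

The adversary of Lemma 2.4 makes exactly those jobs long that the algorithm starts first. An oblivious adversary cannot do this. Instead, we show that with some probability an instance with many long jobs looks like one with fewer long jobs in every round. The algorithm then runs out of time and has to open a machine for each remaining job.

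**Lemma 2.5.** *If $k\ge2$ is an integer and $s\le\beta\le(k+1)s$, then*
$$\rho_{\rm rand}(s,\beta)\ge\frac{\sqrt{\log^{(k-2)}s}}{42\,k^{5/2}} .$$

*Proof.* Consider a $\rho$-competitive algorithm. Clearly $\rho\ge1$. Let $\ell=\lceil s\rceil$ and $n=k\ell$. For $1\le\nu\le\ell$, let $\Pr_\nu$ refer to the seed together with the following random burst of $n$ jobs. Independently, each job is *long*, with size $\beta$, with probability $\nu/\ell$. Otherwise it has size $1$. Then
$$\mathbb E_\nu[\mathrm{OPT}]\le s+2ks+k\nu(k+1)s\le3k^2\nu s .$$
Every machine costs at least $s$. So with $g=3k^2\rho\ge12$, the total number $N$ of machines satisfies
$$\mathbb E_\nu[N]\le g\nu.\tag{3}$$
After discarding a null set of seeds, Lemma 2.1 applies to all $2^n$ possible bursts.

*Revealing the sizes.* Fix a seed. Number the jobs in the order in which they are started, breaking ties by their original index. Let $X_q\in\{0,1\}$ indicate whether the $q$-th job is long. Since all sizes are at least $1$, we have the following fact.

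> $(*)$ If job $q+1$ starts at time $t$, then changing the sizes of jobs other than the first $q$ does not change the run before time $t+1$.

By induction, $X_1,\dots,X_q$ determine which job is number $q+1$. So the map from size vectors to sequences $X$ is a bijection that preserves the number of long jobs. Consequently, the run is a function of the seed and $X$. Moreover, under $\Pr_\nu$ the $X_q$ are independent Bernoulli variables with mean $\nu/\ell$, and they are independent of the seed.

*Blocked machines.* Split $X$ into $k$ blocks of length $\ell$. Let $L_i$ be the number of long jobs in the first $i$ blocks, and let $M_i$ be the number of machines opened strictly before time $ih$. For $0\le i\le k-1$, let $A_i$ be the event $M_i\le L_i$. Note that $A_0$ always holds.

All jobs start in $[s,\beta]$, so a long job is the last job on its machine. Hence the $L_i$ long jobs and job $i\ell+1$ run on $L_i+1$ distinct machines. On $A_i$, one of these machines is opened at time $ih$ or later. Therefore job $i\ell+1$ starts no earlier than $ih+s$. This has two consequences.

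- By $(*)$, on $A_i$ the run before time $(i+1)h$ is determined by the seed and the first $i$ blocks. So for every $m$, the event $A_i\cap\{M_{i+1}\le m\}$ depends only on the seed and these blocks.
- On $A_{k-1}$, no job of the last block starts before $(k-1)h+s>\beta-s$. Lemma 2.1 then gives $N\ge\ell\ge s$.

*Changing the distribution.* Define $\nu_0=\pi_0=1$ and
$$\nu_{i+1}=\frac{4g\nu_i}{\pi_i},\qquad \pi_{i+1}=\frac{\pi_i}{4}\,e^{-2i\nu_{i+1}} .$$
We claim that $s\le\nu_k$. The $\nu_i$ grow by a factor of at least $48$ in each step, so this is clear if $\nu_{k-1}>\ell/2$.

Assume $\nu_{k-1}\le\ell/2$. We show by induction that $\Pr_{\nu_i}[A_i]\ge\pi_i$ for $0\le i\le k-1$. The case $i=0$ is trivial. Suppose the bound holds for some $i\le k-2$, and let
$$B=A_i\cap\{M_{i+1}\le\nu_{i+1}/2\}.$$
By (3) and Markov's inequality, $\Pr_{\nu_i}[M_{i+1}>\nu_{i+1}/2]\le\pi_i/2$. Thus $\Pr_{\nu_i}[B]\ge\pi_i/2$.

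Now replace $\nu_i$ by $\nu_{i+1}$. Long jobs become more likely, so the probability of any outcome of the first $i$ blocks is multiplied by at least
$$(1-\nu_{i+1}/\ell)^{i\ell}\ge e^{-2i\nu_{i+1}} .$$
Since $B$ depends only on these blocks and the seed, $\Pr_{\nu_{i+1}}[B]\ge2\pi_{i+1}$.

Under $\Pr_{\nu_{i+1}}$, the number of long jobs in block $i+1$ is independent of $B$. It has mean $\nu_{i+1}\ge48$ and variance at most $\nu_{i+1}$. By Chebyshev's inequality, it is at least $\nu_{i+1}/2$ with probability at least $1/2$. Together with $B$, this implies $A_{i+1}$, which completes the induction.

Since $N\ge s$ on $A_{k-1}$, inequality (3) gives $\pi_{k-1}s\le g\nu_{k-1}$. Hence $s\le\nu_k$, as claimed.

*Solving the recurrence.* We have $\nu_1=4g$, $\pi_1=1/4$ and $\nu_2=64g^2$. For $2\le i\le k-1$, we use $4g/\pi_{i-1}=\nu_i/\nu_{i-1}$ and obtain
$$\nu_{i+1}=\frac{4\nu_i^2}{\nu_{i-1}}\,e^{2(i-1)\nu_i}\le\nu_i^2e^{2(i-1)\nu_i}\le e^{2k\nu_i}.$$
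Thus $v_i=3k\nu_i$ satisfies $v_{i+1}\le e^{v_i}$ for these $i$. From $s\le v_k$ it follows that
$$\log^{(k-2)}s\le v_2=1728\,k^5\rho^2 ,$$
and $1728<42^2$. ∎

## 3 A $(1+s\lambda^*)$-competitive Algorithm

The proof of Lemma 2.4 suggests opening $\lambda^*$ machines for each unit of work that is known to exist. We show that this rule is feasible, even when jobs arrive over time and complete at arbitrary moments. As before, $e_j(t)$ is the time for which job $j$ has run by time $t$. Simultaneous events are handled in the order completions, releases, openings, starts.

---

**CreditRenting**

A *period* begins when a job is released and no period is active. Each period uses its own machines.

1. Append every job released during the period to a first-in-first-out queue.
2. Let $C(t)=\sum_j\max\{1,e_j(t)\}$, summed over all jobs of the period released by time $t$. Open machines so that the period has opened $M(t)=\lfloor\lambda^*C(t)\rfloor+1$ machines by time $t$.
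3. Whenever a ready machine of the period is free, start the first job of the queue on it.
4. End the period when the queue becomes empty. Close each of its machines as soon as its current setup or job is finished.

---

**Lemma 3.1.** *The cost of CreditRenting is at most $(1+s\lambda^*)P+s+r_{\max}$.*

*Proof.* No ready machine is ever idle, so the cost is $P$ plus $s$ times the number of machines. The value $C(t)$ never exceeds the total size of the jobs of the period. Each period begins at a release time and lasts at least $s$, because its first job waits for a setup. So there are at most $1+r_{\max}/s$ periods, and at most $\lambda^*P+1+r_{\max}/s$ machines. ∎

**Lemma 3.2.** *CreditRenting starts every job $j$ by time $r_j+\beta$.*

*Proof.* Suppose that it does not, and shift time so that $r_j=0$. Let $n$ be the number of jobs of the period up to and including $j$ in queue order. Let $f\le n-1$ be the number of them completed by time $\beta$. From the beginning of the period through time $\beta$, the queue is non-empty. Hence all ready machines of the period are busy, and they process only predecessors of $j$.

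Let $t\in[0,\beta-s]$. By definition,
$$C(t)\ge n+\sum_{j'}(e_{j'}(t)-1)^+,$$
where the sum is over the jobs of the period.

Consider a machine of the period that is opened at time $u$, possibly negative, and completes $f'$ jobs by time $\beta$. By time $t$ it has worked for $(t-u-s)^+$ time units on at most $f'+1$ jobs. Its contribution to the sum is non-negative and at least $t-u-s-(f'+1)$. Hence it is at least $(t-u-h)^+-f'$. Summing over all machines gives
$$M(t)\ge\lambda^*C(t)\ge\lambda^*\Big(n-f+\int_0^{(t-h)^+}M(u)\,du\Big).$$
By Lemma 2.3 and (2), we get $M(\beta-s)\ge n-f$.

All these machines are ready at time $\beta$. After the starts at that time, each of them processes a different unfinished predecessor of $j$. But there are only $n-1-f$ such jobs, a contradiction. ∎

Lemmas 2.4, 3.1 and 3.2, together with $\mathrm{OPT}\ge P+s$, give our first main result.

**Theorem 3.3.** *For all $\beta\ge s\ge2$, we have $\rho_{\rm det}(s,\beta)=1+s\lambda^*$, where $\lambda^*$ is the positive solution of*
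$$\sum_{i=0}^{\lfloor(\beta-s)/(s+1)\rfloor}\frac{\lambda^{i+1}\big(\beta-s-i(s+1)\big)^i}{i!}=1 .$$
*CreditRenting attains this ratio.*

**Corollary 3.4.** *Let $s\to\infty$.*

1. *For a fixed integer $k\ge1$ and a fixed $\varepsilon\in(0,1]$,*
$$\rho_{\rm det}\big(s,(k+\varepsilon)s\big)=(1+o(1))\left(\frac{(k-1)!\,s}{\varepsilon^{k-1}}\right)^{1/k}.$$
2. *For a fixed $\rho>1$, the least $\beta$ with $\rho_{\rm det}(s,\beta)\le\rho$ is $(1+o(1))\,s\ln s/W(\rho-1)$, where $W(x)e^{W(x)}=x$.*

*Proof.* For the first claim, put $\alpha=s\lambda^*$. If $s>k/\varepsilon$, equation (2) reads
$$\sum_{i=0}^{k-1}\frac{\alpha^{i+1}}{i!}\Big(k-1-i+\varepsilon-\frac is\Big)^i=s .$$
The coefficients of this polynomial in $\alpha$ tend to positive limits. So $\alpha\to\infty$, and the term $i=k-1$ dominates.

For the second claim, put $\lambda=(\rho-1)/s$. Then $\rho_{\rm det}\le\rho$ holds exactly if $G_\lambda(\beta-s)\ge1$. Let $\kappa=W(\lambda h)/h$, so that $\kappa e^{\kappa h}=\lambda$. Direct integration shows that $\lambda e^{\kappa(t-h)}$ satisfies the hypothesis of Lemma 2.3 with $x=1$, and that $\lambda e^{\kappa t}$ satisfies the reversed one. Hence
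$$\lambda e^{\kappa(t-h)}\le G_\lambda(t)\le\lambda e^{\kappa t}.$$
The least admissible $\beta$ is therefore $\ln(1/\lambda)/\kappa+O(s)$. Since $\lambda h\to\rho-1$, the claim follows. ∎

## 4 An $O\big(\sqrt{\log^{(k-2)}s}\big)$-competitive Randomized Algorithm

We collect jobs in batches and put each batch in random order. A few machines then suffice to estimate its workload, and we open machines according to this estimate. If they turn out to be too few, the sample was very unlikely. We can then afford an exponentially larger safety factor in the next round. We first analyze the estimate and then turn to the algorithm.

### 4.1 Estimating the Workload

Let $w_1,\dots,w_n\in(0,1]$ have sum $w$. Arrange them in uniformly random order, and let $S_q$ be the sum of the first $q$.

Hoeffding [4, Theorem 4] showed that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $z^v\le1+(z-1)v$ for $z>0$ and $v\in[0,1]$, this gives
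$$\mathbb E\big[z^{S_q}\big]\le\exp\big((z-1)\,qw/n\big)\qquad(z>0).\tag{4}$$

**Lemma 4.1.** *Let $y\ge2$. Let $F$ be an event and $K\in\{1,\dots,n\}$ a random variable such that $y\le S_K\le2y$ on $F$. Put $Z=yn/K$ on $F$ and $Z=0$ otherwise. Then*

1. *$\mathbb E[Z]\le6w$, and*
2. *$\Pr[F\text{ and }Z\le w/x]\le e^{-xy/4}$ for all $x\ge8$.*

*Proof.* Let $x\ge e$. If $Z\ge xw$, then $K\le q:=\min\{n,\lfloor yn/(xw)\rfloor\}$, and so $S_q\ge y$. By (4) with $z=x$ and Markov's inequality, this has probability at most $(e/x)^y\le(e/x)^2$. Hence
$$\mathbb E[Z/w]\le e+\int_e^\infty(e/x)^2\,dx=2e<6 .$$

Now let $x\ge8$. If $F$ holds and $Z\le w/x$, then $K\ge q:=\lceil xyn/w\rceil$. This is impossible if $q>n$, and otherwise it implies $S_q\le2y$. By (4) with $z=1/e$, the probability is at most $e^{2y-xy/2}\le e^{-xy/4}$. ∎

### 4.2 The SampleAndEscalate Algorithm

The algorithm has four parameters: the number of rounds $k\ge3$, a duration $\theta\ge1$, an integer sample size $y\ge2$, and a safety factor $b\ge1$. Define
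$$u_2=by,\qquad u_{i+1}=e^{u_i}.$$

---

**SampleAndEscalate**$(k,\theta,y,b)$

At each positive multiple $t$ of $\theta$, the jobs released in $[t-\theta,t)$ form a *batch*. Put its $n$ jobs in a list in uniformly random order. Each batch uses its own machines. For $i=1,\dots,k$, round $i$ begins at time $t_i=t+(i-1)(s+\theta)$ and is executed only if the list is non-empty.

1. In a round $i\le k-1$:
   - Open $m_i$ machines at time $t_i$. Here $m_1=y$ and $m_i=\lceil8u_in/K\rceil$ for $i\ge2$, where $K$ is the number of jobs started in round 1.
   - During $[t_i+s,\,t_i+s+\theta)$, whenever one of these machines is free, remove the first job from the list and start it there.
   - Close a free machine as soon as the list is empty or this interval is over.
2. In round $k$, open one machine for each job left in the list. Start the job when its machine is ready, and close the machine when the job completes.

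---

**Lemma 4.2.** *If $\beta\ge k(s+\theta)$ and $by\ge\log^{(k-2)}\theta$, then SampleAndEscalate is feasible and*
$$\mathbb E[\mathrm{cost}]\le\Big(1+\frac{49\,bs}{\theta}\Big)P+(y+1)\,s\Big(1+\frac{r_{\max}}{\theta}\Big).$$

*Proof.* Whatever the random order is, a job waits at most $\theta+(k-1)(s+\theta)+s=k(s+\theta)$. This proves feasibility.

Fix a non-empty batch. Give job $j$ the weight $w_j=\min\{p_j/\theta,1\}\ge1/\theta$, and let $w$ be the total weight. Say that a round $i\le k-1$ *fails* if the list is non-empty at its end. In that case, each of its machines was busy throughout an interval of length $\theta$, and so received jobs of total weight at least $1$. Thus
$$\text{if round $i$ fails, then }m_i\le w.\tag{5}$$

In round 1, the jobs on a machine other than its last one have total size less than $\theta$. So each machine receives weight at most $2$. On the event $F$ that round 1 fails, the first $K$ jobs of the list therefore have total weight between $y$ and $2y$. Hence Lemma 4.1 applies, and $m_i=\lceil8u_iZ/y\rceil$ in every executed round $i$ with $2\le i\le k-1$.

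*Rounds 1 and 2.* In expectation, they open at most $y+8b\,\mathbb E[Z]+1\le y+1+48bw$ machines.

*Later rounds.* Let $2\le i\le k-1$. Round $i+1$ is executed only if round $i$ fails. By (5), this requires $F$ and $8u_iZ/y\le w$. By Lemma 4.1 with $x=8u_i/y\ge8$, the probability of this is at most
$$e^{-2u_i}=u_{i+1}^{-2}.$$
We claim that round $i+1$ then opens at most $u_{i+1}w$ machines.

- If $i+1<k$, it opens at most $\lceil u_{i+1}w/u_i\rceil\le u_{i+1}w$ machines, because $u_i\ge2$ and $w\ge m_i\ge1$.
- If $i+1=k$, it opens at most $n\le\theta w\le u_kw$ machines, because $u_2\ge\log^{(k-2)}\theta$ implies $u_k\ge\theta$.

So the later rounds open at most $w\sum_{i\ge3}1/u_i\le w$ machines in expectation. Here we used $u_3\ge e^2$ and $u_{i+1}\ge2u_i$.

Altogether, the batch uses at most $y+1+49bw$ machines in expectation. There are at most $1+r_{\max}/\theta$ non-empty batches, and their weights sum to at most $P/\theta$. No ready machine is ever idle, so the cost is $P$ plus $s$ times the number of machines. ∎

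The hypothesis of the lemma constrains only the product $by$, while the cost is linear in $b$ and in $y$. Balancing the two gives the square root in our second main result.

**Theorem 4.3.** *For a fixed integer $k\ge2$, a fixed $\varepsilon\in(0,1]$ and $s\to\infty$,*
$$\rho_{\rm rand}\big(s,(k+\varepsilon)s\big)=\Theta\Big(\sqrt{\log^{(k-2)}s}\Big).$$

*Proof.* The lower bound is Lemma 2.5. For $k=2$, the upper bound follows from Corollary 3.4.

Let $k\ge3$, $s\ge k/\varepsilon$ and $\Lambda=\log^{(k-2)}s$. Apply Lemma 4.2 with $\theta=\varepsilon s/k$ and $y=b=\lceil\sqrt\Lambda\rceil+1\le3\sqrt\Lambda$. This gives
$$\mathbb E[\mathrm{cost}]\le\frac{150\,k}{\varepsilon}\sqrt\Lambda\,(P+s+r_{\max}),\tag{6}$$
and $P+s\le\mathrm{OPT}$. ∎

**Corollary 4.4.**

1. *For every $\eta\in(0,1]$, slack $O\big(\frac s\eta\log^*\frac s\eta\big)$ suffices for expected cost at most $(1+\eta)P+3s+r_{\max}$. In particular, slack $O(s\log^*s)$ suffices for $\rho_{\rm rand}\le3$.*
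2. *For every fixed $\rho$, the bound $\rho_{\rm rand}(s,\beta)\le\rho$ requires $\beta=\Omega(s\log^*s)$.*
3. *For $\varepsilon\in(0,1]$ and $s\ge3/\varepsilon$, slack $(3+\varepsilon)s$ suffices for expected cost $O(1/\varepsilon)\,\mathrm{OPT}+O((s+r_{\max}/\varepsilon)\log s)$.*

*Proof.* For the first claim, apply Lemma 4.2 with $\theta=49s/\eta$, $k=\log^*\theta+2$, $y=2$ and $b=1$.

For the second, apply Lemma 2.5 with $k=\lceil\beta/s\rceil+1$. It gives $\log^{(k-2)}s=O(k^5)$, and hence $\log^*s=O(k)$.

For the third, apply Lemma 4.2 with $\theta=\varepsilon s/3$, $k=3$, $y=\lceil\ln s\rceil+1$ and $b=1$. ∎

## 5 Two Machine Types

In [8], there are types $A$ and $B$ with prices $1$ and $c\ge1$. A job has unrelated sizes $p_{j,A},p_{j,B}\ge1$, and slack $\beta$ is guaranteed only for the smaller one. If both sizes are hidden, no algorithm is feasible, because either type may be too slow. We therefore let each job name, at its release, a type on which its size is smallest.

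**Proposition 5.1.** *Suppose that both types have setup time $s$ and that each job names a fastest type. Then the optimal deterministic ratio lies between $c(1+s\lambda^*)$ and $(c+1)(1+s\lambda^*)$. Under the assumptions of Theorem 4.3, the optimal randomized ratio is $\Theta\big(c\sqrt{\log^{(k-2)}s}\big)$.*

*Proof.* Send each job to the type it names, and run one copy of the single-type algorithm per type. If $P_\tau$ is the total size sent to type $\tau$, then $P_\tau+s\le\mathrm{OPT}$. Lemma 3.1 and (6) bound the rented time on type $\tau$ by $\rho(P_\tau+s+r_{\max})$, where $\rho$ is the respective single-type upper bound. Weighting by the prices gives the ratio $(c+1)\rho$.

Conversely, take any single-type instance. Give each job the same size on both types, and let it name $B$. This leaves $\mathrm{OPT}$ unchanged. Almost surely, a feasible algorithm starts no job $j$ on type $A$. Otherwise it would do the same on the instance in which $p_{j,A}$ is increased beyond $d_j$, and miss that deadline. So a $\rho$-competitive algorithm for two types yields a $(\rho/c)$-competitive algorithm for one type. Theorems 3.3 and 4.3 now give the lower bounds. ∎

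## 6 Conclusion

When job sizes are unknown, every further setup time of slack gives the scheduler one more opportunity to correct the number of machines. A deterministic scheduler gains one more root of $s$ from it. Once the slack exceeds three setup times by a constant fraction, a randomized scheduler gains one more logarithm, without putting any deadline at risk.

The deterministic trade-off is known exactly. The randomized one is tight for fixed $k$ and $\varepsilon$, but for $k\ge3$ our bounds differ by a factor $O(k^{7/2}/\varepsilon)$, and the precise dependence on these parameters is open. Our hard instances also arrive when no machine is running. It would be interesting to know how much slack a permanently open pool of a given size can replace, and what changes if jobs may be aborted and restarted.
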